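# Tight Exponents for Optimization with Sparse Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies algorithms that, like hard thresholding methods, examine an objective only at $k$-sparse points. If the minimizer is $K$-sparse and the condition number is $c$, linear convergence is known to be possible once $k$ is a large enough multiple of $cK$. We determine how the oracle complexity grows when $k$ falls short by a factor $R=cK/k$. The answer depends on which of three common forms of smoothness is assumed.

**Lower Bounds.** As $R$ grows, halving the optimality gap takes $R^{(1-o(1))K}$ queries under global smoothness, and $R^{(2-o(1))K}$ queries under the restricted smoothness condition of Shen and Li. If only a quadratic upper bound along sparse directions is assumed, the cost in dimension $d$ scales as $(d/k)^{(1-O(R^{-1/2}))K}$. These bounds are unconditional. They apply to randomized algorithms that have unlimited memory and solve sparse subproblems exactly.

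**Algorithms.** A randomized pursuit attains the first two exponents, independently of the dimension. For $k\ge 2K$, a second algorithm shows that the order $R^{-1/2}$ in the third is correct. For globally smooth objectives and $k=K$, the complexity is $(\Theta(c))^K$, with no logarithmic gap.

## 1 Introduction

Many algorithms for sparse estimation keep every iterate sparse. Orthogonal matching pursuit [PRK93] enlarges a support by one coordinate at a time. Iterative hard thresholding (IHT) [BD09] truncates the result of each gradient step. CoSaMP [NT09] and hard thresholding pursuit [Fou11] combine truncation with exact minimization over a small support. These methods were carried over from least squares to general objectives in [BRB13, JTK14]. In particular, Jain, Tewari and Kar [JTK14] handled an arbitrary condition number $c$ by letting the working sparsity $k$ exceed the target sparsity $K$ by a factor of order $c^2$.

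Shen and Li [SL18] found the exact factor by which hard thresholding can increase the distance to a $K$-sparse vector. Since this factor is $1+O(\sqrt{K/k})$, they could analyze a stochastic method, HT-SVRG, for $k>(16c^2-4c)K$. They pointed out that thresholding then loses nothing when the unconstrained minimizer is sparse. Their factor is also the one behind the improved isometry condition for IHT in [ZL20]. For $k=K$, no other projection has a better factor uniformly in $K$ [TAG24]. The requirement on $k$, however, has been reduced. Liu and Barber [LB20] obtained linear convergence for $k>(2c-1)K$ with a different thresholding operator, and Axiotis and Sviridenko [AS21, AS22] reached $k=O(cK)$ by adaptive regularization.

Less is known about smaller values of $k$. The counterexamples in [LB20, AS21, AS22] concern particular iterations or families of iterations. The closest result for general algorithms is due to Lin, Mirrokni and Woodruff [LMW26]. Under a small-set expansion hypothesis, they rule out polynomial-time algorithms that match the best $K$-sparse least-squares value with sparsity $O(c^{1-\gamma}K)$, for any fixed $\gamma>0$. That result does not say how much work is needed. The oracle lower bounds for sparse optima in [ABRW12] and for sparse projections in [Gar26] are polynomial, and they allow gradients at dense points.

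We ask how many queries an algorithm with $k$-sparse iterates needs when $k$ is well below $cK$. We work in the favorable case singled out in [SL18]. Throughout, $F:\mathbb R^d\to\mathbb R$ is differentiable and attains its minimum over $\mathbb R^d$ at a $K$-sparse point $x^*$. It satisfies restricted strong convexity (RSC):

$$F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle+\frac\alpha2\|x'-x\|_2^2\qquad\text{whenever }\|x'-x\|_0\le k+K. \tag{1.1}$$

It also satisfies one of the following conditions, each of which implies the next.

- **(S1)** $\|\nabla F(x')-\nabla F(x)\|_2\le L\|x'-x\|_2$ for all $x,x'$.
- **(S2)** The same inequality holds whenever $\|x'-x\|_0\le 3k+K$.
- **(S3)** $F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\frac L2\|x'-x\|_2^2$ whenever $\|x'-x\|_0\le3k+K$.

Conditions (1.1) and (S2) are the curvature assumptions of [SL18] for a single summand, while (S3) is the form of restricted smoothness used in [AS22]. Put

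$$c=L/\alpha,\qquad R=cK/k.$$

When $R$ is small, the choice matters little, because (S3) already gives linear convergence. When $R$ is large, the three conditions lead to three different complexities.

### 1.1 Summary of Contributions

The table gives our bounds on the number of queries needed to halve the optimality gap, for large $R$ and $d$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| (S1), $k=K$ | $(c/\mathrm C)^K$ | $(\mathrm Cc)^K$ |
| (S1) | $\big(R/(\mathrm C\log^2R)\big)^{K}$ | $(\mathrm CR)^{K}$ |
| (S2) | $\big(R/(\mathrm C\log^2R)\big)^{2K}$ | $(\mathrm CR)^{2K}$ |
| (S3), $k\ge2K$ | $2^{-K-2}(d/k)^{(1-15/\sqrt R)K}$ | $2k\,(6d/k)^{\lceil(1-1/(5\sqrt R))K\rceil}$ |

1. We reduce lower bounds for sparse iterates to a combinatorial problem about weights on coordinates. One simple choice of weights gives the last three lower bounds. In particular, no variant of HT-SVRG with $k$-sparse iterates is efficient once $k$ is below a small constant times $cK$.

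2. We remove the logarithmic loss for (S1) and $k=K$ by drawing the hidden support from a multilevel code.

3. We give algorithms with matching exponents. Under (S1) or (S2), the algorithm recovers $x^*$ exactly, for every condition number and even with $k=K$, using a number of queries that does not depend on $d$.

### 1.2 Notation

We assume $1\le K\le k\le d$ and $0<\alpha\le L$, and write $[m]=\{1,\dots,m\}$. The indicator vector of a set $T$ is $\mathbf 1_T$. The operator $\mathcal P_S$ sets the coordinates outside $S$ to zero. The operator $\mathcal H_j$ keeps the $j$ entries of largest magnitude, and is the identity if $j\ge d$. The optimality gap is $\Delta(x)=F(x)-F(x^*)$. The letter $\mathrm C$ denotes a sufficiently large absolute constant, and $\log$ is the natural logarithm.

### 1.3 Roadmap

Section 2 defines the oracle model and states the reduction. Section 3 derives the lower bounds, and Section 4 presents the algorithms. Section 5 lists the remaining gaps. Complete proofs are in the appendices.

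## 2 The Key Bound

We use an oracle strong enough to cover both gradient methods and pursuit methods.

**Definition 1 (Sparse Oracle).** A query is a nonempty closed convex subset $Q$ of a coordinate subspace of dimension at most $k$. The oracle returns the minimizer $x$ of $F$ over $Q$, the value $F(x)$, and the full gradient $\nabla F(x)$. An algorithm *succeeds* if some returned point satisfies $\Delta(x)\le\Delta(0)/2$.

For $j\in\{1,2,3\}$, let $N_j$ be the least number of queries with which a randomized adaptive algorithm succeeds with probability at least $1/2$ on every $F$ satisfying our standing assumptions and (S$j$). The algorithm knows $d,K,k,\alpha$ and $L$.

A singleton query is an ordinary gradient evaluation. A subspace query is the subproblem solved by a pursuit method. Memory and computation between queries are unrestricted.

Our hard functions have the minimizer $\mathbf 1_T$ for a hidden set $T$. When the algorithm tries a support $S$, we want to answer with a direction that vanishes on $S$ and points toward nearly every candidate $\mathbf 1_T$. Such an answer excludes very few candidates.

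**Definition 2 (Barrier).** Let $k\le m\le d$. A *barrier with failure probability $\theta$* consists of a random $K$-subset $T$ of $[m]$ and fixed vectors $u_S\in\mathbb R^d$, one for each $S\subseteq[m]$ with $|S|\le k$, such that:

- **(B1)** The entries of $u_S$ are at least $1$ on $[m]\setminus S$ and are zero elsewhere.
- **(B2)** Always $\langle u_\emptyset,\mathbf 1_T\rangle\ge6K$. For every $S$, we have $\Pr\big(\langle u_S,\mathbf 1_T\rangle<6K\big)\le\theta$.

We measure the size of a barrier by

$$U_2=\max_S\|u_S\|_2,\qquad U_\infty=\max_S\|u_S\|_\infty,\qquad \mu=\frac1K\max_S\|u_S-u_\emptyset\|_2^2 .$$

**Theorem 3 (Lower Bound from a Barrier).** *Given a barrier with failure probability $\theta$, put*

$$L_1=1+\mu+\frac{U_2^2}{K},\qquad L_2=1+\mu+\frac{2\sqrt k\,U_\infty U_2}{K},\qquad L_3=1+\mu+\frac{4kU_\infty^2}{K}.$$

*If $c\ge L_j$, then $N_j\ge1/(4\theta)$. The bound holds even for objectives that are $\alpha$-strongly convex on all of $\mathbb R^d$.*

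**Remark 4 (Source of the difficulty).** Gradient descent with dense iterates converges linearly on the hard functions, so the cost comes from sparsity alone. These functions are not quadratic. Indeed, a quadratic is determined by $d+1$ queries at points with at most one nonzero entry, and we make no claim about least squares.

**Remark 5 (Dense queries).** Some authors, including Liu and Barber [LB20], impose the curvature inequalities only between pairs of $k$-sparse points. For that larger class of objectives, Theorem 3 also applies to algorithms that evaluate $F$ and $\nabla F$ at arbitrary points while searching for a $k$-sparse solution.

*Proof of Theorem 3 (Sketch).* Let $H$ be a smoothed maximum of the linear functions $-\langle u,x\rangle$ over the convex hull of the vectors $u_S$. Let $H_T$ be the same maximum restricted to those $u$ with $\langle u,\mathbf 1_T\rangle\ge3K$. At any fixed point, $H_T$ and $H$ agree with probability at least $1-2\theta$. We take

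$$F_T(x)=\tfrac12\|x-\mathbf 1_T\|_2^2+\chi\big(H_T(x)+\langle\mathbf 1_T,x\rangle+2K\big),$$

where $\chi$ is a smoothed positive part. The second term vanishes at $\mathbf 1_T$. At a sparse point where $H_T=H$, the argument of $\chi$ lies in its linear range. The two occurrences of $\langle\mathbf 1_T,x\rangle$ then cancel, and the answer does not depend on $T$. Appendix B gives the details and also proves Remark 5. ∎

Hiding a random set behind a fixed reference function is a familiar method in submodular optimization; see [NW78] for an early argument of this kind. The smoothing is Nesterov's [Nes05]. What the construction adds is separate control of the three smoothness constants. The norm $U_2$, which grows with the number of candidate coordinates, appears twice in $L_1$, once in $L_2$, and not at all in $L_3$.

## 3 Implications for Sparse Optimization

We now apply Theorem 3 to two barriers.

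### 3.1 Relaxed Sparsity

Let $T$ be uniform, and let $u_S$ be constant on $[m]\setminus S$. This barrier fails only when $S$ contains almost all of $T$. Up to logarithmic factors, the three smoothness conditions permit $m=Rk$, $m=R^2k$ and $m=d$, respectively.

**Theorem 6.** *Let $j\in\{1,2\}$, $R\ge3$ and $d\ge kR^j$. Then*

$$N_j\ge\left(\frac{R}{\mathrm C\log^2R}\right)^{jK}.$$

**Theorem 7.** *Let $R\ge225$. Then*

$$N_3\ge2^{-K-2}\,(d/k)^{(1-15/\sqrt R)K}.$$

**Remark 8 (Consequence for HT-SVRG).** Take every summand of a finite sum equal to the hard function for $j=2$, and take the radius of the feasible ball to be $\sqrt K$. The assumptions of [SL18] then hold, and the statistical error term in their bound is zero. Theorem 6 applies to every choice of thresholding operator, step size, momentum and variance reduction, provided that gradients are evaluated at $k$-sparse points. Thus their requirement on $k$, of order $c^2K$, cannot be lowered beyond order $cK$ without a cost exponential in $K$.

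### 3.2 Exact Sparsity

The logarithm in Theorem 6 comes from candidates $T$ that differ from $S$ in only a few positions. Pointing toward them requires large weights, and the uniform barrier pays for these weights on all $m$ coordinates.

To avoid this loss, we arrange the candidates in a tree. The branches at each level form an error-correcting code, whose distance decreases with the depth. This is the multilevel coding scheme of [LS71, IH77]. A support of size $K$ can follow only one path in the tree. Large weights are needed only deep along that path, where few coordinates remain.

**Theorem 9.** *Let $k=K$ and $d\ge cK$. Then $N_1\ge(c/\mathrm C)^K$.*

For comparison, accelerated gradient descent with dense iterates halves the gap on the same functions in $O(\sqrt c)$ steps.

## 4 Matching Algorithms

The results of this section use only the assumptions of Section 1. In particular, $F$ need not be convex.

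### 4.1 Algorithm

Orthogonal matching pursuit selects the largest entry of the gradient. We instead threshold the gradient and sample from what remains. Sampling by squared magnitude is known from low-rank approximation [DV06], and [AS21] applies it to the entries of the iterate.

> **Algorithm 1: Randomized Thresholded Pursuit**
>
> Set $q=\lceil4R^2\rceil$, $b=\lfloor k/K\rfloor$ and $S^0=\emptyset$. For $t=0,1,\dots,K$:
>
> 1. Let $x^t$ minimize $F$ over the vectors supported on $S^t$. Put $w^t=\mathcal H_{qk}(\nabla F(x^t))$.
> 2. If $t=K$ or $w^t=0$, return $x^t$.
> 3. Draw $b$ indices independently, choosing $i$ with probability $(w_i^t)^2/\|w^t\|_2^2$. Add them to $S^t$ to form $S^{t+1}$.

A run makes at most $K+1$ queries, and every support has size at most $Kb\le k$.

### 4.2 Analysis

The main estimate says that the missing part of the true support carries a share of the thresholded gradient that does not depend on $d$. It also allows inexact minimization.

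**Lemma 10.** *Let $R\ge1$ and $T=\operatorname{supp}(x^*)$. Let $x$ be supported on a set $S$ with $|S|\le k$. Suppose that $\Delta(x)>0$ and $\|\mathcal P_S\nabla F(x)\|_2^2\le\alpha\Delta(x)/2$. Under (S1) or (S2), the vector $w=\mathcal H_{qk}(\nabla F(x))$ is nonzero, and*

$$\frac{\|\mathcal P_{T\setminus S}\,w\|_2^2}{\|w\|_2^2}\ge\begin{cases}1/(4c)&\text{under (S1)},\\ 1/(9cR)&\text{under (S2)}.\end{cases}$$

**Theorem 11.** *Let $R\ge1$. A run of Algorithm 1 returns $x^*$ with probability at least $(9R)^{-K}$ under (S1), and at least $(19R^2)^{-K}$ under (S2). Consequently, in every dimension,*

$$N_1\le(\mathrm CR)^K,\qquad N_2\le(\mathrm CR)^{2K}.$$

Together with Theorem 6, this gives, for large $R$ and $d\ge kR^j$,

$$\log N_j=jK\log R+O(K\log\log R),\qquad j=1,2.$$

Together with Theorem 9, it gives $N_1=(\Theta(c))^K$ for $k=K$ and $d\ge cK$.

Under (S3), Theorem 7 excludes a dimension-free algorithm. One can still guess most of the support and complete it greedily, using the argument of Shalev-Shwartz, Srebro and Zhang [SSZ10].

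**Theorem 12.** *Let $R\ge1$ and $k\ge2K$. Then*

$$N_3\le2k\,(6d/k)^{\lceil(1-1/(5\sqrt R))K\rceil}.$$

Up to rounding, the fraction that can be saved in the exponent of exhaustive search is therefore $\Theta(R^{-1/2})$.

### 4.3 Computational Complexity

The exact subproblem solver can be replaced by gradient evaluations at a modest cost.

**Corollary 13.** *Assume (S$j$) with $j\in\{1,2\}$. Let $R\ge1$ and $0<\epsilon\le1/2$. With probability at least $1/2$, one can find a $k$-sparse point with $\Delta(x)\le\epsilon\Delta(0)$ using at most*

$$(\mathrm CR)^{jK}\min\{c,k\}\log(c/\epsilon)$$

*evaluations of $F$ and $\nabla F$, all at $k$-sparse points.*

## 5 Conclusion and Open Problems

We have determined the leading exponent of the cost of keeping iterates sparse when the working sparsity is too small for the known convergence theorems. Under the assumptions of Shen and Li, with a sparse global minimizer, the cost is $R^{(2+o(1))K}$. Global smoothness lowers the exponent to $(1+o(1))K$, while the weaker condition (S3) forces nearly exhaustive search.

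Several gaps remain. Apart from the case of (S1) with $k=K$, Theorems 6 and 11 differ by a power of $\log R$ in the base, and we do not know which side is tight. Theorem 12 requires $k\ge2K$ and only halves the gap. We have not optimized the constants, and the one in Theorem 9 is large. Finally, it would be useful to extend the dimension-free algorithm to statistical models, where the gradient at the true parameter is small but nonzero.

## Appendix A. Technical Lemmas

Both lemmas are standard. The first is a case of the smoothing in [Nes05], and the second is the Gilbert–Varshamov bound.

**Lemma 14.** *Let $\mathcal V\subset\mathbb R^d$ be nonempty, compact and convex. Let $u^0\in\mathbb R^d$ and $\mu>0$. The function*

$$x\mapsto\max_{u\in\mathcal V}\Big\{-\langle u,x\rangle-\frac1{2\mu}\|u-u^0\|_2^2\Big\}$$

*is convex and differentiable. The maximizer is unique, is a $\mu$-Lipschitz function of $x$, and equals the negative gradient.*

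*Proof.* A maximum of affine functions is convex. Completing the square shows that the maximizer is the projection of $u^0-\mu x$ onto $\mathcal V$, and projections onto closed convex sets are nonexpansive. Danskin's theorem gives the gradient. ∎

**Lemma 15.** *For $0<\delta\le1/2$, there is a set $\mathcal C\subseteq\{0,1\}^K$ whose distinct elements differ in at least $\delta K$ positions and which satisfies $|\mathcal C|\ge2^{(1-h_2(\delta))K}$. Here $h_2$ is the binary entropy in bits.*

*Proof.* Take a maximal set with the distance property. The Hamming balls of radius $\delta K$ around its elements cover the cube, and each ball has at most $2^{h_2(\delta)K}$ points. ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Theorem 3

After scaling, we may assume $\alpha=1$ and $L=c$. Note that (B1) gives $\mu>0$ and $U_\infty\ge1$.

**Step 1: Construction.** Let $\mathcal U$ be the convex hull of the vectors $u_S$. For each possible $T$, put

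$$\mathcal U_T=\{u\in\mathcal U:\langle u,\mathbf 1_T\rangle\ge3K\}.$$

This set contains $u_\emptyset$ by (B2). Let $H$ and $H_T$ be the functions of Lemma 14 for $\mathcal U$ and $\mathcal U_T$, with $u^0=u_\emptyset$. Define

$$\chi(s)=\begin{cases}0,&s\le0,\\ s^2/(2K),&0\le s\le K,\\ s-K/2,&s\ge K,\end{cases}$$

and set

$$G_T(x)=H_T(x)+\langle\mathbf 1_T,x\rangle+2K,\qquad F_T(x)=\tfrac12\|x-\mathbf 1_T\|_2^2+\chi(G_T(x)).$$

Since $\chi$ is nonnegative, convex and nondecreasing, $F_T$ is nonnegative and $1$-strongly convex. The definition of $\mathcal U_T$ gives $H_T(\mathbf 1_T)\le-3K$, so $G_T(\mathbf 1_T)\le0$. Hence $\mathbf 1_T$ minimizes $F_T$, with value zero. Also $H_T(0)=0$, and therefore

$$F_T(0)=K/2+\chi(2K)=2K. \tag{B.1}$$

**Step 2: Smoothness.** Every gradient of $G_T$ has the form $\mathbf 1_T-u$ with $u\in\mathcal U_T$. Both vectors have entries in $[0,U_\infty]$, and

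$$\|\mathbf 1_T-u\|_2^2=K-2\langle u,\mathbf 1_T\rangle+\|u\|_2^2\le U_2^2.$$

Thus $\|\nabla G_T\|_\infty\le U_\infty$ and $\|\nabla G_T\|_2\le U_2$ everywhere.

Fix $x,x'$ and put $z=x'-x$. We can write

$$\nabla F_T(x')-\nabla F_T(x)=v+\lambda\nabla G_T(x), \tag{B.2}$$

where

$$v=z+\chi'(G_T(x'))\big(\nabla G_T(x')-\nabla G_T(x)\big),\qquad\lambda=\chi'(G_T(x'))-\chi'(G_T(x)).$$

Since $0\le\chi'\le1$, Lemma 14 gives $\|v\|_2\le(1+\mu)\|z\|_2$. Since $\chi'$ is $(1/K)$-Lipschitz,

$$|\lambda|\le\frac1K\min\{U_2\|z\|_2,\ U_\infty\|z\|_1\}.$$

The first term in the minimum, inserted into (B.2), proves (S1) with constant $L_1$.

If $\|z\|_0\le3k+K\le4k$, then $\|z\|_1\le2\sqrt k\|z\|_2$. The second term then proves (S2) with constant $L_2$. For such $z$ we also have

$$\langle\nabla F_T(x')-\nabla F_T(x),z\rangle\le(1+\mu)\|z\|_2^2+\frac{U_\infty^2\|z\|_1^2}{K}\le L_3\|z\|_2^2.$$

Integrating along the segment from $x$ to $x'$ proves (S3) with constant $L_3$.

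**Step 3: A fixed point rarely exposes $T$.** Let $u(x)\in\mathcal U$ be the maximizer defining $H(x)$. Say that $x$ *exposes* $T$ if $\langle u(x),\mathbf 1_T\rangle\le3K$.

Fix $x$, and write $u(x)=\sum_Sp_Su_S$ as a convex combination. All inner products $\langle u_S,\mathbf 1_T\rangle$ are nonnegative. If $x$ exposes $T$, the sets $S$ with $\langle u_S,\mathbf 1_T\rangle<6K$ must therefore have total weight at least $1/2$. By (B2), their expected total weight is at most $\theta$. Markov's inequality gives

$$\Pr(x\text{ exposes }T)\le2\theta\qquad\text{for every }x\in\mathbb R^d. \tag{B.3}$$

**Step 4: Other sparse points reveal nothing.** Let $x$ be $k$-sparse, and take $S=\{i\in[m]:x_i>0\}$. By (B1) and the definition of $\mu$,

$$H(x)\ge-\langle u_S,x\rangle-\frac K2\ge\sum_{i\in[m]:\,x_i<0}|x_i|-\frac K2\ge-\langle\mathbf 1_T,x\rangle-\frac K2. \tag{B.4}$$

In particular, every $k$-sparse point lies in the open set

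$$\mathcal O=\{x:H(x)+\langle\mathbf 1_T,x\rangle>-K\text{ for every possible }T\}.$$

Suppose that $x\in\mathcal O$ does not expose $T$. By continuity, $u(x')\in\mathcal U_T$ for all $x'$ near $x$. Hence $H_T=H$ and $G_T>K$ near $x$. On this neighborhood, $F_T$ equals

$$F_0(x')=\tfrac12\|x'\|_2^2+H(x')+2K,$$

which does not depend on $T$.

If $x$ is also $k$-sparse, then (B.4) gives $G_T(x)\ge3K/2$. In particular $x\ne\mathbf 1_T$, and (B.1) yields

$$F_T(x)>\chi(3K/2)=K=F_T(0)/2. \tag{B.5}$$

**Step 5: Adaptivity.** Fix the random seed of an algorithm that makes $N$ queries. Answer its queries using the strongly convex function $F_0$, and let $x^1,\dots,x^N$ be the returned points. They do not depend on $T$. By (B.3), the probability that one of them exposes $T$ is at most $2\theta N$.

Suppose that none does. We show by induction that the run on $F_T$ is identical. If the first $t-1$ answers agree, the algorithm makes the same query $Q_t$. Since $F_T=F_0$ near $x^t$, this point is a local minimizer of $F_T$ over $Q_t$. By strong convexity it is the unique minimizer, and the value and gradient agree as well.

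By (B.5), this run fails. Averaging over the seed, we find a set $T$ on which the success probability is at most $2\theta N$. Success with probability $1/2$ therefore requires $N\ge1/(4\theta)$. ∎

### B.2 Proof of Remark 5

The $k$-sparse vectors form a closed subset of $\mathcal O$. Choose a smooth function $\varphi:\mathbb R^d\to[0,1]$ that equals one on a neighborhood of this subset and has support in $\mathcal O$. Put

$$\widetilde F_T=\varphi F_T+2K(1-\varphi).$$

This function is nonnegative and agrees with $F_T$ near every $k$-sparse point. It is therefore minimized at $\mathbf 1_T$, and it satisfies the curvature inequalities between $k$-sparse points.

Near any point that does not expose $T$, it equals $\varphi F_0+2K(1-\varphi)$. Inside $\mathcal O$ this follows from Step 4, and outside $\mathcal O$ it holds because $\varphi$ vanishes nearby. Since (B.3) holds at all points, Step 5 applies with this new reference function. ∎

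## Appendix C. Proofs for Section 3

### C.1 Proofs of Theorems 6 and 7

Fix $0<\beta\le1$ and $k\le m\le d$, and put $y=m/k$. Let $T$ be a uniform $K$-subset of $[m]$, and define

$$u_S=\frac6\beta\,\mathbf 1_{[m]\setminus S}.$$

Condition (B1) and the first part of (B2) are immediate.

The event $\langle u_S,\mathbf 1_T\rangle<6K$ implies $|T\cap S|\ge a$, where $a=\lceil(1-\beta)K\rceil$. Draw the elements of $T$ in order without replacement. Any $a$ specified draws all lie in $S$ with probability at most $y^{-a}$. A union bound over at most $2^K$ choices shows that (B2) holds with

$$\theta=2^Ky^{-(1-\beta)K}. \tag{C.1}$$

Put $A=36k/(\beta^2K)\ge1$. We have $\mu=A$, $U_\infty=6/\beta$ and $U_2=6\sqrt m/\beta$. Thus

$$L_1=1+A+Ay\le6Ay,\qquad L_2=1+A+2A\sqrt y\le6A\sqrt y,\qquad L_3=1+5A\le6A. \tag{C.2}$$

Note also that $c/(6A)=\beta^2R/216$.

For Theorem 6, take $\beta=1/\log R$ and $y_0=\big(R/(216\log^2R)\big)^j$. If $y_0<1$, the claim follows from $N_j\ge1$. Otherwise, let $m=\lfloor ky_0\rfloor$. Then $k\le m\le d$ and $y_0/2\le y\le y_0$, so (C.2) gives $L_j\le c$. Moreover, $y^\beta\le R^{j\beta}\le e^2$. Theorem 3 and (C.1) yield

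$$N_j\ge\frac14\left(\frac{y_0}{4e^2}\right)^K,$$

which is the claimed bound.

For Theorem 7, take $m=d$ and $\beta=15/\sqrt R$. Then $\beta^2R\ge216$, so $L_3\le c$. Theorem 3 and (C.1) give the result. ∎

### C.2 Proof of Theorem 9

We may assume $c\ge2^{20}$, since otherwise the claim follows from $N_1\ge1$. Put $h=\lfloor\log_2c\rfloor-19$ and $m=K2^h\le d$. Identify $[m]$ with $[K]\times\{0,1\}^h$.

**The tree.** For $1\le\ell\le h$, let $\delta_\ell=1/(2\ell^2)$, and let $\mathcal C_\ell$ be a code given by Lemma 15 for $\delta_\ell$. A node of depth $\ell$ is a tuple

$$v=(a^1,\dots,a^\ell)\in\mathcal C_1\times\dots\times\mathcal C_\ell.$$

Its children append one more codeword, and the root is the empty tuple.

The node $v$ has $K$ *cells*. Its $i$th cell consists of the pairs $(i,s)$ for which the string $s$ begins with $(a_i^1,\dots,a_i^\ell)$. Cells of the same depth are equal or disjoint. Let $W_v$ be the union of the cells of $v$. Then $|W_v|=K2^{h-\ell}$, and these sets decrease along each path.

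The cells of a leaf are singletons. Let $T=W_v$ for a uniformly random leaf $v$. The number $M$ of leaves satisfies

$$M\ge\prod_{\ell=1}^h2^{(1-h_2(\delta_\ell))K}\ge2^{(h-\sigma)K},\qquad\text{where }\sigma=\sum_{\ell\ge1}h_2\Big(\frac1{2\ell^2}\Big)<\infty. \tag{C.3}$$

**The path of a support.** Fix $S$ with $|S|\le K$. Say that $S$ *covers* a node of depth $\ell\ge1$ if it is disjoint from fewer than $\delta_\ell K/2$ of that node's cells.

Two siblings of depth $\ell$ have at least $K+\delta_\ell K$ distinct cells between them. If $S$ covered both, it would meet more than $K$ disjoint cells, which is impossible. Start at the root and move to the covered child for as long as one exists. This defines a unique path $v_0,v_1,\dots,v_e$.

For $i\in[m]\setminus S$, let $\ell(i)$ be the largest $\ell\le e$ with $i\in W_{v_\ell}$, and put

$$(u_S)_i=24\,(\ell(i)+1)^2.$$

Set all other entries to zero. Then (B1) and the first part of (B2) hold.

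**The failure probability.** Suppose that the leaf defining $T$ is not on the path. Let $\ell\ge1$ be the first depth at which its ancestor is off the path. This ancestor is a child of $v_{\ell-1}$ and is not covered. At least $\delta_\ell K/2$ of its cells are therefore disjoint from $S$. Each such cell contains an element of $T$, and this element lies in $W_{v_{\ell-1}}\setminus S$. It follows that

$$\langle u_S,\mathbf 1_T\rangle\ge24\ell^2\cdot\frac{\delta_\ell K}{2}=6K.$$

At most one leaf lies on the path, so (B2) holds with $\theta=1/M$.

**The size of the barrier.** Since $\sum_{\ell\ge0}(\ell+1)^42^{-\ell}=300$,

$$U_2^2\le\sum_{\ell=0}^h576(\ell+1)^4K2^{h-\ell}\le172800\,K2^h.$$

The vectors $u_S$ are nonnegative, so $\mu\le2U_2^2/K$. Hence

$$L_1\le1+518400\cdot2^h\le2^{h+19}\le c.$$

Theorem 3, (C.3) and the inequality $2^h\ge c/2^{20}$ now give $N_1\ge\frac14\big(c/2^{20+\sigma}\big)^K$. ∎

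## Appendix D. Proofs for Section 4

Since $\nabla F(x^*)=0$, condition (1.1) gives

$$\Delta(x)\ge\frac\alpha2\|x-x^*\|_2^2\qquad\text{for every $k$-sparse }x. \tag{D.1}$$

### D.1 Proof of Lemma 10

Write $g=\nabla F(x)$ and $\Delta=\Delta(x)$. The vector $x^*-x$ is supported on $S\cup T$, so (1.1) gives

$$\Delta\le\langle g,x-x^*\rangle-\frac\alpha2\|x-x^*\|_2^2\le\frac{\|\mathcal P_{S\cup T}\,g\|_2^2}{2\alpha}.$$

By the hypothesis on $\mathcal P_Sg$, it follows that

$$\|\mathcal P_{T\setminus S}\,g\|_2^2\ge\tfrac32\alpha\Delta. \tag{D.2}$$

Condition (S2) holds in both cases of the lemma. Split $w$ into $q$ vectors $w^{(1)},\dots,w^{(q)}$ with disjoint supports of size at most $k$. Applying (S2) to one piece at a time gives, for $s\ge0$,

$$\|\nabla F(x-sw)-g\|_2\le Ls\sum_{i=1}^q\|w^{(i)}\|_2\le Ls\sqrt q\,\|w\|_2.$$

We integrate, using $\langle g,w\rangle=\|w\|_2^2$ and the global minimality of $x^*$:

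$$F(x^*)\le F(x-sw)\le F(x)-s\|w\|_2^2+\frac{L\sqrt q}{2}s^2\|w\|_2^2.$$

The choice $s=1/(L\sqrt q)$ yields

$$\|w\|_2^2\le2L\sqrt q\,\Delta. \tag{D.3}$$

Since $\sqrt q\ge2R$, every entry discarded by the thresholding satisfies

$$g_i^2\le\frac{\|w\|_2^2}{qk}\le\frac{2L\Delta}{\sqrt q\,k}\le\frac{\alpha\Delta}{K}.$$

At most $K$ of these entries lie in $T$. By (D.2), we obtain $\|\mathcal P_{T\setminus S}\,w\|_2^2\ge\alpha\Delta/2>0$.

Under (S2), we divide by (D.3) and use $q\le5R^2$. The ratio is at least $1/(4\sqrt5\,cR)\ge1/(9cR)$.

Under (S1), a gradient step of size $1/L$ shows that $\|w\|_2^2\le\|g\|_2^2\le2L\Delta$. The ratio is then at least $1/(4c)$. ∎

### D.2 Proof of Theorem 11

Let $p$ be the bound in Lemma 10, and condition on the history up to round $t$. If $\Delta(x^t)=0$, then $x^t=x^*$ by (D.1). The gradient vanishes, and the algorithm returns $x^*$.

Otherwise, Lemma 10 applies, because $\mathcal P_{S^t}\nabla F(x^t)=0$. For $t<K$, the round then adds a new element of $T$ with probability at least

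$$1-(1-p)^b\ge\frac{pb}{1+pb}.$$

Since $b\ge k/(2K)$, this is at least $1/(1+8R)\ge1/(9R)$ under (S1). Under (S2), it is at least $1/(1+18R^2)\ge1/(19R^2)$.

After at most $K$ such rounds, the support contains $T$ and the restricted minimizer is $x^*$. Multiplying the conditional probabilities proves the first claim.

If one run succeeds with probability at least $P$, then among $\lceil1/P\rceil$ independent runs some run succeeds with probability at least $1-1/e$. Each run uses at most $K+1\le2^K$ queries. This gives the bounds on $N_1$ and $N_2$. ∎

### D.3 Proof of Theorem 12

Put $\beta=1/(5\sqrt R)$ and $K'=\lceil(1-\beta)K\rceil$. Let $k_0=\lceil k/2\rceil\ge K$ and $k_1=\lfloor k/2\rfloor\ge k/3$.

A trial starts from a uniform $k_0$-subset $S^0$ of $[d]$. At step $t$, it queries the minimizer $x^t$ on $S^t$ and adds an index at which $\nabla F(x^t)$ has largest magnitude. It stops at $x^{k_1}$. Thus it uses at most $k$ queries, on supports of size at most $k$.

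The set $S^0$ contains the positions of the $K'$ largest entries of $x^*$ in magnitude with probability

$$\binom{k_0}{K'}\Big/\binom{d}{K'}\ge\Big(\frac{k_0}{ed}\Big)^{K'}\ge\Big(\frac{k}{6d}\Big)^{K'}.$$

Suppose that this happens, and let $B$ be the $\ell_1$-norm of $x^*$ outside $S^0$. Among the $K$ largest entries of $x^*$, only the $\lfloor\beta K\rfloor$ smallest can contribute. Hence $B\le\beta\|x^*\|_1$, and (D.1) gives

$$B^2\le\beta^2K\|x^*\|_2^2\le2\beta^2K\Delta(0)/\alpha.$$

Write $\Delta_t=\Delta(x^t)$ and $g=\nabla F(x^t)$. Since $g$ vanishes on $S^t\supseteq S^0$, condition (1.1) gives

$$\Delta_t\le\langle g,x^t-x^*\rangle\le B\|g\|_\infty.$$

We may assume that every $\Delta_t$ is positive, and hence that $B>0$. By (S3) along the added coordinate,

$$\Delta_{t+1}\le\Delta_t-\frac{\|g\|_\infty^2}{2L}\le\Delta_t-\frac{\Delta_t^2}{2LB^2}.$$

It follows that $1/\Delta_{t+1}\ge1/\Delta_t+1/(2LB^2)$. Therefore

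$$\Delta_{k_1}\le\frac{2LB^2}{k_1}\le12\beta^2R\,\Delta(0)\le\frac{\Delta(0)}2.$$

Running $\lceil(6d/k)^{K'}\rceil$ independent trials gives success probability at least $1-1/e$. ∎

### D.4 Proof of Corollary 13

In Algorithm 1, replace the exact minimizer on $S^t$ by a point $x^t$ of that subspace whose value is within $\epsilon\Delta(0)/(4c)$ of the restricted minimum. On this subspace, $F$ is $\alpha$-strongly convex and $L$-smooth. Gradient descent from zero therefore finds such a point in $O(c\log(c/\epsilon))$ steps.

Alternatively, we can use the center of gravity method. After $n$ evaluations on a convex body of dimension at most $k$, its error is at most $(1-1/e)^{n/k}$ times the range of the function on that body [Bub15, Theorem 2.1]. The restricted minimizer lies in the ball about zero of radius $\rho=\|\mathcal P_{S^t}\nabla F(0)\|_2/\alpha$. The range of $F$ on this ball is at most $2L\rho^2$, while $\Delta(0)\ge\alpha^2\rho^2/(2L)$. The range is thus at most $4c^2\Delta(0)$, and $O(k\log(c/\epsilon))$ evaluations suffice.

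With either solver, smoothness on the subspace gives

$$\|\mathcal P_{S^t}\nabla F(x^t)\|_2^2\le2L\cdot\frac{\epsilon\Delta(0)}{4c}=\frac{\alpha\epsilon\Delta(0)}2.$$

In each round, either $\Delta(x^t)\le\epsilon\Delta(0)$ or Lemma 10 applies. The first alternative holds once $T\subseteq S^t$. The probability estimate of Section D.2 therefore carries over. We repeat the run as before and return the point of least objective value. ∎
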